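\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
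\newtheorem{remark}[theorem]{Remark}

\title{\bfseries Sharp Worst-Case Robustness of $q$-Tsallis Barriers\\
in Trace-Normalised Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monteiro and da Silva proposed adding a Tsallis term, with exponent $q>1$
and weight $\eta$, to the log-det barrier in order to make the central
path of a semidefinite program less sensitive to the right-hand side. We
determine how much can be gained in this way. We consider programs over
$n\times n$ matrices of unit trace, with normalised data, $n\geq16$ and
Slater margin $r\leq1/(4n)$. Methods are compared by the worst-case
Lipschitz constant of their output at a common objective accuracy
$\eps\leq10^{-3}$.

For the Tsallis barrier we find this constant for every $\eta$, up to
factors depending on $q$. It is $n/(\eps r)$ for log-det. For fixed
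$\eta>0$ it grows like $\eps^{-(q+1)/2}$, so the perturbation eventually
does harm. The best weight, $\eta\asymp(\eps r)^{q-1}$, gives
$n^{(q+1)/(2q)}/(\eps r)$. Among all barriers $\tr g(X)$ with $g''$
nonincreasing and $\lambda^{q+1}g''$ nondecreasing, chosen independently
of the instance, the optimum in Euclidean norms is $n^{1/(2q)}/(\eps r)$.

We then bound all algorithms. When perturbations are measured in operator
norm and solutions in trace norm, one program, independent of $\eps$,
forces a Lipschitz constant of order $\log n/(\eps r)$ on every
$\eps$-optimal solution map. The tuned Tsallis barrier with $q=\log n$,
plus a von Neumann entropy term, attains this bound up to an absolute
constant.
\end{abstract}

\noindent\textbf{AMS subject classifications:} 90C22, 90C31, 90C51, 90C25

\section{Introduction}\label{sec:intro}

Consider the semidefinite program (SDP)
\begin{equation}\label{eq:sdp}
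 \min_{X\in\Sym^n}\ \inner{C}{X}\quad\text{s.t.}\quad
 \cA(X)=b,\quad \tr X=1,\quad X\succeq0 .
\end{equation}
Any SDP with a known trace bound takes this form after rescaling and
adding a slack entry. Its exact solutions can jump as $b$ varies. A
barrier method returns instead the minimiser of $\inner CX+\mu\phi(X)$,
which is approximately optimal and depends smoothly on $b$. The size of
the derivative depends on the barrier $\phi$.

\subsection{Motivation}

Monteiro and da Silva \cite{MS} proposed to choose the barrier for its
robustness. They introduced
\begin{equation}\label{eq:phi}
 \phi_{q,\eta}(X)=-\log\det X+\frac{\eta}{q-1}
 \bigl[\tr X^{-(q-1)}-n\bigr],\qquad q>1,\ \eta\geq0 .
\end{equation}
They observed that its inverse Hessian is smaller than that of log-det,
by a factor of order $\kappa(X)^{-(q-1)}$ in the direction of the
smallest eigenvalue, where $\kappa$ is the condition number. From this
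they inferred that the central path is less sensitive to $b$
\cite[Thm.~6.1, Cor.~6.3]{MS}.

We ask how large the gain can be, and whether another barrier or an
unrelated algorithm can do better. Equal values of $\mu$ give different
accuracies for different barriers, so we compare methods at equal
objective accuracy $\eps$. The right-hand side ranges over all $b$ for
which \eqref{eq:sdp} has a feasible point $Z\succeq rI$.

\subsection{An optimally robust barrier}

Our results single out the following function, in which the path
parameter is included:
\begin{equation}\label{eq:best}
 \boxed{\;\frac{\eps}{16n}\,\phi_{q,\eta}(X)
 +\frac{\eps}{2\log n}\,\tr(X\log X),\qquad
 q=\log n,\quad \eta=\Bigl(\frac{\eps r}{8}\Bigr)^{q-1}.\;}
\end{equation}
The Tsallis term keeps all eigenvalues above a constant multiple of
$\eps r$, which bounds the Hessian from above. The entropy term bounds
the Hessian from below at the large eigenvalues. Sensitivity is governed
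by the ratio of these two bounds.

\subsection{Contributions}

We assume normalised data (Definition~\ref{def:instance}) and, except in
one $3\times3$ example,
\begin{equation}\label{eq:standing}
 n\geq16,\qquad 0<r\leq\frac1{4n},\qquad 0<\eps\leq10^{-3}.
\end{equation}
Unit trace already forces $r\leq1/n$. Table~\ref{tab:main} summarises the
results.

\paragraph{(C1) The Tsallis family.}
Theorem~\ref{thm:tsallis} gives matching upper and lower bounds on the
worst-case sensitivity of $\phi_{q,\eta}$ for every $\eta$, up to factors
depending on $q$.
\begin{itemize}[leftmargin=2em,itemsep=0.3ex]
\item A fixed $\eta>0$ is worse than log-det by a factor of order
$\eps^{-(q-1)/2}$ as $\eps\to0$. A loss of at least this order already
occurs on one $3\times3$ problem (Proposition~\ref{prop:three}).
\item A weight tuned to the accuracy improves on log-det by a factor of
order $n^{(q-1)/(2q)}$, and no weight does better. In the range $q\leq2$
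recommended in \cite{MS}, the gain is thus $O(n^{1/4})$.
\end{itemize}

\paragraph{(C2) Stiffness is necessary.}
Consider barriers $\tr g(X)$, chosen independently of the instance, for
which $g''$ is nonincreasing and $\lambda^{q+1}g''$ is nondecreasing.
Their best worst-case Euclidean sensitivity is $n^{1/(2q)}/(\eps r)$, up
to a factor $O(\sqrt q)$ (Theorem~\ref{thm:stiff}). No bounded $q$
removes the polynomial dependence on $n$.

\paragraph{(C3) The limit for all algorithms.}
Theorem~\ref{thm:minimax} determines, up to absolute constants, the best
worst-case sensitivity of any $\eps$-optimal solution map for four pairs
of norms. From operator norm to trace norm it is $\log n/(\eps r)$, and
\eqref{eq:best} attains it.

\begin{table}[t]
\centering
\caption{Order of $\eps r\times{}$(worst-case Lipschitz constant) under
\eqref{eq:standing}. Constants in the three middle rows depend on $q$,
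and in the second row also on $\eta$.}
\label{tab:main}
\small
\begin{tabular}{lll}
\toprule
Method & Euclidean $\to$ Frobenius & operator $\to$ trace\\
\midrule
log-det & $n$ & $n$\\
$\phi_{q,\eta}$, fixed $\eta>0$, small $\eps$
 & $n^{\frac{q+1}{2q}}(\eps r)^{-\frac{q-1}2}$
 & $n^{\frac{q+1}{2q}}(\eps r)^{-\frac{q-1}2}$\\
$\phi_{q,\eta}$, best $\eta$ & $n^{\frac{q+1}{2q}}$ & $n^{\frac{q+1}{2q}}$\\
best kernel of stiffness at most $q$ & $n^{\frac1{2q}}$
 & $n^{\frac1{2q}}$, within $\sqrt{\log n}$\\
best solution map of any kind & $1$ & $\log n$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}\label{sec:related}

\paragraph{Sensitivity of central solutions.}
Sturm and Zhang \cite{SZ} studied the derivative of log-det central
solutions with respect to $b$, and its limit under strict
complementarity. Nunez and Freund \cite{NF} bounded the change of central
solutions in terms of Renegar's condition number. Nayakkankuppam and
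Overton \cite{NO} treated exact solutions of nondegenerate, strictly
complementary problems. These papers do not optimise over the barrier.
That idea, and the family \eqref{eq:phi}, come from \cite{MS}, which is
the closest earlier work. It contains no lower bounds on sensitivity. Our
proofs do not use its theorems.

\paragraph{Approximate solution sets.}
Attouch and Wets \cite{AW} showed that the $\eps$-optimal sets of convex
problems vary in a Lipschitz manner, with a constant of order $1/\eps$.
An algorithm has to select one point of each set. The classical selection
is the Steiner point, which costs a factor of the order of the square
root of the dimension \cite{PY}, here a factor $n$.

\paragraph{Lipschitz algorithms.}
Kumabe and Yoshida \cite{KY} and Liu, Velegkas, Yoshida and Zhou
\cite{LVYZ} use entropic and quadratic regularisation to make graph
algorithms stable under changes of the weights. Epasto, Mahdian, Mirrokni
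and Zampetakis \cite{EMMZ} proved that approximate linear maximisation
over the simplex has optimal $\ell_\infty\to\ell_1$ Lipschitz constant
$\Theta(\log n/\eps)$ as a function of the objective. This is the nearest
analogue of Theorem~\ref{thm:minimax}. In their problem the feasible set
is fixed and entropy alone is optimal. In ours the feasible set moves,
and Theorem~\ref{thm:stiff} shows that log-det combined with either
regulariser still has worst-case sensitivity $\Omega(\sqrt n/(\eps r))$.

\paragraph{Inverse-power and entropic barriers.}
Inverse barriers for linear programming were analysed by den Hertog, Roos
and Terlaky \cite{HRT}. Peng, Roos and Terlaky \cite{PRT} use inverse
powers to measure proximity to the usual central path. The exponent
$(q+1)/(2q)$ and the choice $q\asymp\log n$ occur in their iteration
bounds. Faybusovich and Tsuchiya \cite{FT} studied the self-concordance
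of log-det combined with entropy.

\paragraph{Lower-bound techniques.}
The averaging over the edges of a cube in Section~\ref{app:minimax} is
Assouad's argument \cite{As}. Obtaining a logarithmic Lipschitz lower
bound by comparing $\ell_1$ with $\ell_2$ in logarithmic dimension goes
back to Johnson and Lindenstrauss \cite{JL}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\Sym^n$ for the real symmetric matrices,
$\inner AB=\tr(AB)$, and $\lambda_1\geq\dots\geq\lambda_n$ for
eigenvalues. The norms $\norm\cdot_1$, $\norm\cdot_2$ and
$\norm\cdot_\infty$ are the trace, Frobenius and operator norms. The
exponent conjugate to $\beta$ is $\beta^*$. Logarithms are natural unless
a base is shown. Throughout,
\[
 \delta:=\eps r/8 .
\]

\subsection{Instances and solution rules}

\begin{definition}[Instance]\label{def:instance}
An \emph{instance} is a pair $(\cA,C)$, where $\cA\colon\Sym^n\to\R^m$ is
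linear, $\cA\cA^*=\mathrm{Id}$, $\cA(I)=0$ and $0\preceq C\preceq I$. The
number $m$ is unrestricted. The admissible right-hand sides form the
convex set
\[
 \cB_r=\{\cA(Z): Z\succeq rI,\ \tr Z=1\}.
\]
For $\alpha\in\{2,\infty\}$, perturbations are measured by
\[
 |\Delta b|_\alpha=\min\{\norm E_\alpha:\cA(E)=\Delta b,\ \tr E=0\}.
\]
\end{definition}

Thus $|\cdot|_2$ is the Euclidean norm. The norm $|\cdot|_\infty$
measures a perturbation in the operator norm, in which the margin $r$ is
also measured. The conditions on $\cA$ can always be met by row
operations.

Put $L=\{H:\cA(H)=0,\ \tr H=0\}$. Every subspace of traceless matrices
arises in this way. If $\tr Z=1$, the feasible set for $b=\cA(Z)$ is the
positive semidefinite part of $Z+L$. We may therefore specify examples by
giving $C$ and a family of parallel affine subspaces.

\begin{definition}[Solution rule]\label{def:rule}
An \emph{$\eps$-rule} for an instance is a map $X\colon\cB_r\to\Sym^n$
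such that every $X(b)$ is feasible for \eqref{eq:sdp} and has objective
value within $\eps$ of the optimum. For $\alpha\in\{2,\infty\}$ and
$\beta\in\{1,2\}$, its \emph{sensitivity} is
\[
 \Lip_{\alpha\to\beta}(X)=\sup_{b\neq b'}
 \frac{\norm{X(b)-X(b')}_\beta}{|b-b'|_\alpha}.
\]
\end{definition}

The ratio studied in \cite{MS} corresponds to $\alpha=\beta=2$. We always
have $\Lip_{2\to2}\leq\Lip_{\alpha\to\beta}\leq\Lip_{\infty\to1}$.

\subsection{Spectral barriers and matrix calculus}

\begin{definition}[Kernel and stiffness]\label{def:kernel}
A \emph{kernel} is a function $g\in C^2(0,\infty)$ such that $g''$ is
positive and nonincreasing and $g(\lambda)\to\infty$ as $\lambda\to0^+$.
It has \emph{stiffness at most $q$} if $\lambda^{q+1}g''(\lambda)$ is
nondecreasing. The \emph{central solution} $X_g(b)$ is the unique
minimiser of $\inner CX+\tr g(X)$ over the positive definite feasible
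points of \eqref{eq:sdp}.
\end{definition}

The path parameter is absorbed into $g$. The central solution is
characterised by
\begin{equation}\label{eq:stat}
 C+g'(X)\perp L .
\end{equation}
The barrier \eqref{eq:phi} has kernel
$g_{q,\eta}(\lambda)=-\log\lambda+\frac\eta{q-1}(\lambda^{1-q}-1)$, of
stiffness at most $q$. We reserve the letter $h$ for
$h(\lambda)=-g_{q,\eta}'(\lambda)=\lambda^{-1}+\eta\lambda^{-q}$. For
$\rho\geq1$,
\begin{equation}\label{eq:h}
 \rho\,h(\lambda)\leq h(\lambda/\rho)\leq\rho^q h(\lambda),\qquad
 \frac{\lambda g_{q,\eta}''(\lambda)}{h(\lambda)}
 =\frac{1+q\eta\lambda^{1-q}}{1+\eta\lambda^{1-q}}\in[1,q],
\end{equation}
and the last ratio is nonincreasing in $\lambda$. We also use two
regularisers, indexed by the output norm for which they are intended:
\begin{equation}\label{eq:v}
 v_1(\lambda)=\frac{\eps\,\lambda\log\lambda}{2\log n},\qquad
 v_2(\lambda)=\frac{\eps\lambda^2}{2}.
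\end{equation}

\begin{lemma}[Daleckii--Krein; see {\cite[Sec.~V.3]{Bh}}]\label{lem:dk}
For $g\in C^2(0,\infty)$, the function $\tr g(X)$ is $C^2$ on the
positive definite cone, with gradient $g'(X)$. In an eigenbasis of $X$
its Hessian is $M[H,H]=\sum_{i,j}M_{ij}H_{ij}^2$, where
$M_{ij}=\int_0^1g''\bigl((1-s)\lambda_i+s\lambda_j\bigr)\,ds$.
\end{lemma}

\begin{lemma}[Derivative of the central solution]\label{lem:derivative}
For every kernel $g$, the map $X_g$ is $C^1$ near $\cB_r$. Its derivative
$\Delta X$ in the direction $\Delta b$ minimises $M[H,H]$ subject to
$\cA(H)=\Delta b$ and $\tr H=0$.
\end{lemma}

\begin{proof}
Since $M$ is positive definite, the implicit function theorem applies to
\eqref{eq:stat}. Differentiation gives $M[\Delta X,H]=0$ for all
$H\in L$, which is the optimality condition of the stated problem.
\end{proof}

\section{Sensitivity theorem for the $q$-Tsallis barrier}\label{sec:tsallis}

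Given $q$ and $\eta$, put $\theta=\eta\delta^{1-q}$. Define
$t\in[n^{1/q},n]$ and $\Gamma$ by
\begin{equation}\label{eq:Gamma}
 t+\theta t^q=n(1+\theta),\qquad
 \Gamma=\sqrt{\frac{n\,t\,(1+\theta)}{1+\eta}} .
\end{equation}
The first equation says that $h(\delta/t)=n\,h(\delta)$.

\begin{theorem}[Worst-case sensitivity of $\phi_{q,\eta}$]\label{thm:tsallis}
Assume \eqref{eq:standing}, let $q>1$, and write $X_{\mu,\eta}$ for the
central solution of the kernel $\mu g_{q,\eta}$.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=0.3ex]
\item \textbf{Upper bound.} Let $\eta\geq0$ and
$\mu=\eps/(8n(1+\theta))$. On every instance, $X_{\mu,\eta}$ is an
$\eps$-rule and
\[
 \Lip_{\infty\to1}(X_{\mu,\eta})\leq\frac{32\sqrt q\;\Gamma}{\eps r}.
\]
\item \textbf{Matching lower bound.} For every $\eta\geq0$ there is an
instance on which, for every $\mu>0$ that makes $X_{\mu,\eta}$ an
$\eps$-rule,
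\[
 \Lip_{2\to2}(X_{\mu,\eta})\geq\frac{c_q\,\Gamma}{\eps r}.
\]
Here $c_q>0$ depends only on $q$.
\item \textbf{Limit of tuning.} There is an instance on which, for every
pair $(\mu,\eta)$ that makes $X_{\mu,\eta}$ an $\eps$-rule,
\[
 \Lip_{2\to2}(X_{\mu,\eta})\geq\frac{n^{(q+1)/(2q)}}{768\,\eps r}.
\]
\end{enumerate}
The instances in (ii) and (iii) may depend on $n$, $r$, $\eps$ and $q$.
\end{theorem}

\begin{corollary}[Three regimes]\label{cor:regimes}
Assume \eqref{eq:standing} and fix one of the four pairs
$(\alpha,\beta)$. Let $\Lambda(\eta)$ be the supremum over instances of
$\inf_\mu\Lip_{\alpha\to\beta}(X_{\mu,\eta})$, where $\mu$ ranges over
the values giving an $\eps$-rule. Up to factors depending only on $q$,
\[
 \Lambda(0)\asymp\frac n{\eps r},\qquad
 \inf_{\eta\geq0}\Lambda(\eta)\asymp\Lambda(\delta^{q-1})
 \asymp\frac{n^{(q+1)/(2q)}}{\eps r},
\]
and
\[
 \Lambda(\eta)\asymp\sqrt{\frac\eta{1+\eta}}\;
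 \frac{n^{(q+1)/(2q)}}{(\eps r)^{(q+1)/2}}
 \qquad\text{for }\eta\geq\delta^{q-1}.
\]
\end{corollary}

\begin{proof}
Parts (i) and (ii) give $\Lambda(\eta)\asymp\Gamma/(\eps r)$. If
$\eta=0$, then $t=\Gamma=n$. If $\theta\geq1$, then $n\leq t^q\leq2n$ and
$1+\theta\asymp\eta\delta^{1-q}$. Part (iii) bounds the infimum from
below.
\end{proof}

\begin{remark}[Comparison with the damping bound]\label{rem:compare}
By Lemma~\ref{lem:derivative}, multiplying $M$ by a scalar does not
change $\Delta X$. A smaller $M^{-1}$ therefore does not by itself imply
a smaller sensitivity. In the proof of \cite[Thm.~6.1]{MS}, the norm of
$\cA^*(\cA M^{-1}\cA^*)^{-1}$ is absorbed into a constant $C_{\cA}$,
which is then held fixed when $\eta>0$ is compared with $\eta=0$. That
norm depends on $\eta$. Corollary~\ref{cor:regimes} shows that at equal
accuracy the comparison can go either way.
\end{remark}

The loss caused by a fixed $\eta$ does not need data that depend on
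$\eps$.

\begin{proposition}[A $3\times3$ example]\label{prop:three}
Let $0<\eps\leq10^{-3}$ and consider
\[
 \min\{X_{22}: X\in\Sym^3,\ X\succeq0,\ \tr X=1,\ X_{12}=b\},
 \qquad |b|\leq\tfrac14 .
\]
The log-det central solution with $\mu=\eps/3$ is $\eps$-optimal and is
$20\eps^{-1/2}$-Lipschitz in $b$, in Frobenius norm. If the central
solution of $\mu\phi_{q,\eta}$ is $\eps$-optimal at $b=0$, then its
Lipschitz constant is at least $\frac16\sqrt{h(\eps)/h(1/4)}$. For fixed
$q$ and $\eta>0$ this is $\Omega(\eps^{-q/2})$.
\end{proposition}

\subsection{Proof strategy}

The Slater margin bounds the trace of the dual slack $S=\mu h(X)$ by
$2/r$. This budget may be spread over all $n$ eigenvalues. Accuracy then
requires $\mu h(\delta)\lesssim1/(nr)$. The budget may also be
concentrated on one eigenvalue, which pushes an eigenvalue of $X$ down to
about $\delta/t$. This is $\delta/n$ for log-det, but only
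$\delta/n^{1/q}$ when $\theta\geq1$. The sensitivity is at most about the
square root of the ratio between the curvature there and the curvature at
eigenvalues of order one (Section~\ref{app:upper}).

For the lower bounds we build an instance in which half of the budget is
spread and half is concentrated. One weak constraint couples the
smallest eigenvalues to two large ones (Section~\ref{app:lower}).

\section{Stiffness theorem}\label{sec:stiff}

Write $n^{(q+1)/(2q)}=n^{1/2}\cdot n^{1/(2q)}$. The first factor comes
from the flatness of $\phi_{q,\eta}$ at large eigenvalues, and a
regulariser removes it. The second is forced by the stiffness.

\begin{theorem}[Robustness at a given stiffness]\label{thm:stiff}
Assume \eqref{eq:standing}.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=0.3ex]
\item \textbf{Obstruction.} Let $q\geq1$, and let $g$ be a kernel of
stiffness at most $q$ such that $X_g$ is an $\eps$-rule on every instance
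of size $n$. Then on some instance
\[
 \Lip_{2\to2}(X_g)\geq\frac{n^{1/(2q)}}{2200\,\eps r}.
\]
\item \textbf{Attainment.} Let $q>1$ and
$w_q=\frac\eps{16n}\,g_{q,\eta}$ with $\eta=\delta^{q-1}$. The kernels
$w_q+v_1$ and $w_q+v_2$ have stiffness at most $q$. On every instance
they give $\eps$-rules, and
\[
 \Lip_{\infty\to2}(X_{w_q+v_2})\leq\frac{12\sqrt q\;n^{1/(2q)}}{\eps r},
 \qquad
 \Lip_{\infty\to1}(X_{w_q+v_1})
 \leq\frac{24\sqrt{q\log n}\;n^{1/(2q)}}{\eps r}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[The exponent must grow]
By (i), a kernel that guarantees accuracy $\eps$ and sensitivity
$(\log n)^{O(1)}/(\eps r)$ needs $q=\Omega(\log n/\log\log n)$. Every
positive combination of $-\log\lambda$, $\lambda\log\lambda$ and
$\lambda^2$ has stiffness at most $1$, so it cannot improve on the order
$\sqrt n/(\eps r)$. In this sense the stiffening proposed in \cite{MS} is
necessary.
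\end{remark}

\section{Optimal robustness theorem}\label{sec:minimax}

We now allow arbitrary rules, which may be designed for the instance and
need not be efficiently computable. For Euclidean perturbations we use
one more kernel,
\begin{equation}\label{eq:cubic}
 \widetilde w(\lambda)=-\frac\eps{8n}\log\lambda
 +\frac\eps3\Bigl(1-\frac\lambda\delta\Bigr)_+^3 .
\end{equation}

\begin{theorem}[Minimax sensitivity]\label{thm:minimax}
Let $n\geq16$, $0<r\leq1/(4n)$, $\alpha\in\{2,\infty\}$ and
$\beta\in\{1,2\}$. Let $j\in\{0,1,2\}$ count how many of $\alpha,\beta$
differ from $2$.
\begin{enumerate}[label=(\roman*),leftmargin=2.5em,itemsep=0.3ex]
\item \textbf{Universal lower bound.} There is one instance on which, for
every $0<\eps\leq10^{-3}$, every $\eps$-rule $X$ satisfies
\[
 \Lip_{\alpha\to\beta}(X)\geq\frac{(\log n)^{j/2}}{1792\,\eps r}.
\]
\item \textbf{Attainment.} Let $0<\eps\leq10^{-3}$. Take
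$g=w_{\log n}+v_\beta$ if $\alpha=\infty$, and $g=\widetilde w+v_\beta$
if $\alpha=2$. On every instance, $X_g$ is an $\eps$-rule and
\[
 \Lip_{\alpha\to\beta}(X_g)\leq\frac{40\,(\log n)^{j/2}}{\eps r}.
\]
\end{enumerate}
For $(\alpha,\beta)=(\infty,1)$, the barrier in (ii) is \eqref{eq:best}.
\end{theorem}

\begin{remark}[Randomised algorithms]
Suppose a randomised algorithm returns feasible points with expected
error at most $\eps$. Its mean output is an $\eps$-rule. The
$1$-Wasserstein distance between two distributions is at least the
distance between their means, so (i) also holds for such algorithms in
that distance.
\end{remark}

\begin{remark}[Contrast with linear programming]
For a fixed linear program, the weighted least-squares problem of
Lemma~\ref{lem:derivative} has a solution operator that is bounded
uniformly over all positive diagonal weights \cite{St,To}. Its central
solutions thus have bounded sensitivity as $\eps\to0$. No fixed linear
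program has the property in (i).
\end{remark}

\subsection{Proof strategy}

We attach a right-hand side $b_\sigma$ to each $\sigma\in\{\pm1\}^d$,
where $d\asymp\log n$. A Schur complement forces every $\eps$-optimal
solution for $b_\sigma$ to be correlated with $\sigma$. The strength of
this constraint is set by an off-diagonal block, which is part of the
right-hand side. This is why one instance serves for all $\eps$.
Adjacent vertices of the cube have close right-hand sides, but along some
edge the solutions must be far apart (Section~\ref{app:minimax}).

\section{Conclusion and outlook}\label{sec:conclusion}

For trace-normalised SDPs under \eqref{eq:standing}, the worst-case
picture is as follows.
\begin{enumerate}[leftmargin=2em,itemsep=0.3ex]
\item At equal accuracy, the Tsallis perturbation gains a power of the
dimension over log-det if $\eta$ is of order $(\eps r)^{q-1}$. With a
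fixed $\eta>0$ it loses a power of $1/\eps$.
\item Kernels of bounded stiffness stay a power of $n$ away from the
optimum.
\item From operator norm to trace norm, no algorithm improves on
\eqref{eq:best} by more than an absolute constant.
\end{enumerate}
These statements do not predict the behaviour on random instances such as
those tested in \cite{MS}. The optimal barriers need the margin $r$, or a
lower bound for it, as an input. Their central solutions minimise
explicit convex functions, but we have not bounded the number of Newton
steps needed to compute them. We also leave open the other Schatten norms
and the dependence on $m$.

\section{Proof details for the upper bounds}\label{app:upper}

\subsection{Two estimates}

\begin{lemma}[Sensitivity from curvature]\label{lem:curvature}
Let $g$ be a kernel and let $\lambda_i$ be the eigenvalues of $X_g(b)$.
Put
\[
 U_2=\max_i g''(\lambda_i),\quad U_\infty=2\sum_i g''(\lambda_i),\quad
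 V_2=\max_i\frac1{g''(\lambda_i)},\quad V_1=2\sum_i\frac1{g''(\lambda_i)}.
\]
Then $\norm{\Delta X}_\beta\leq\sqrt{U_\alpha V_\beta}\,|\Delta b|_\alpha$.
Consequently
$\Lip_{\alpha\to\beta}(X_g)\leq\sup_{b\in\cB_r}\sqrt{U_\alpha V_\beta}$.
\end{lemma}

\begin{proof}
Work in an eigenbasis of $X_g(b)$. Since $g''$ is monotone, $M_{ij}$ lies
between $g''(\lambda_i)$ and $g''(\lambda_j)$. Hence
$M[E,E]\leq U_2\norm E_2^2$, and
\[
 M[E,E]\leq\sum_{i,j}\bigl(g''(\lambda_i)+g''(\lambda_j)\bigr)E_{ij}^2
 =2\sum_i g''(\lambda_i)(E^2)_{ii}\leq U_\infty\norm E_\infty^2 .
\]
Lemma~\ref{lem:derivative} now gives
$M[\Delta X,\Delta X]\leq U_\alpha|\Delta b|_\alpha^2$. The same argument
with reciprocals gives
$\sum_{i,j}T_{ij}^2/M_{ij}\leq V_\beta\norm T_{\beta^*}^2$ for all
$T\in\Sym^n$. By Cauchy--Schwarz,
\[
 \inner T{\Delta X}\leq\sqrt{U_\alpha V_\beta}\;
 \norm T_{\beta^*}\,|\Delta b|_\alpha .
\]
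Maximising over $T$ proves the first claim. The second follows by
integrating along segments in the convex set $\cB_r$.
\end{proof}

\begin{lemma}[Accuracy and dual budget]\label{lem:budget}
Let $w$ be a decreasing kernel with $-\lambda w'(\lambda)\leq\eps/(8n)$
for $\lambda\geq\delta$, and let $v\in\{0,v_1,v_2\}$. On every instance,
$X_{w+v}$ is an $\eps$-rule, and $S=-w'(X_{w+v}(b))$ satisfies
$S\succeq0$ and $\tr S\leq2/r$ for all $b\in\cB_r$.
\end{lemma}

\begin{proof}
Let $X=X_{w+v}(b)$ and let $Z$ be feasible. The convex function $\tr v$
varies by at most $\eps/2$ over the positive semidefinite matrices of
unit trace. Hence $\inner{v'(X)}{Z-X}\leq\eps/2$, and \eqref{eq:stat}
gives
\begin{equation}\label{eq:basic}
 \inner SZ\leq\inner C{Z-X}+\frac\eps2+\inner SX .
\end{equation}
Separating the eigenvalues of $X$ below and above $\delta$ yields
\[
 \inner SX\leq\delta\tr S+\frac\eps8=\frac\eps8\,(r\tr S+1).
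\]
Choose $Z\succeq rI$ in \eqref{eq:basic}. Then
$r\tr S\leq1+\eps/2+\frac\eps8(r\tr S+1)$, so $r\tr S\leq2$. Next choose
$Z$ optimal. Since $\inner SZ\geq0$, we get
$\inner C{X-Z}\leq\eps/2+3\eps/8<\eps$.
\end{proof}

\subsection{Application to the three theorems}

\begin{proof}[Proof of Theorem~\ref{thm:tsallis}(i)]
Let $w=\mu g_{q,\eta}$ with $\mu=\eps/(8n(1+\theta))$. For
$\lambda\geq\delta$ we have
$-\lambda w'(\lambda)\leq\mu(1+\theta)=\eps/(8n)$, so
Lemma~\ref{lem:budget} applies with any $v\in\{0,v_1,v_2\}$. It gives
$\sum_i\mu h(\lambda_i)\leq2/r$ for the eigenvalues of $X_{w+v}(b)$.

Now $\mu h(\delta)=1/(nr)$, so $\mu h(\delta/t)=1/r$ and
$\mu h(\delta/(2t))\geq2/r$. Together with \eqref{eq:h}, this shows that
\begin{equation}\label{eq:wall}
 \lambda_n\geq\frac\delta{2t},\qquad
 \sum_i w''(\lambda_i)\leq\frac q{\lambda_n}\sum_i\mu h(\lambda_i)
 \leq\frac{32\,qt}{\eps r^2}.
\end{equation}
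Take $v=0$. Then $U_\infty\leq64qt/(\eps r^2)$. On $(0,1]$ we have
$w''(\lambda)\geq\mu(1+\eta)\lambda^{-2}$, and $\sum_i\lambda_i^2\leq1$.
Therefore
\[
 V_1\leq\frac2{\mu(1+\eta)}=\frac{16n(1+\theta)}{\eps(1+\eta)} .
\]
Lemma~\ref{lem:curvature} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stiff}(ii)]
The claim about stiffness follows from $v_2''=\eps$ and
$v_1''(\lambda)=\eps/(2\lambda\log n)$. The kernel $w_q$ is the kernel
$w$ of the preceding proof with $\theta=1$. So we have $\eps$-rules, and
\eqref{eq:wall} holds with $t\leq(2n)^{1/q}\leq2n^{1/q}$.

Both regularisers satisfy $v''(\lambda)\leq\eps/\lambda$ on $(0,1]$.
Hence $\sum_iv''(\lambda_i)\leq16nt/r\leq4t/r^2$, and
\[
 U_\infty\leq\frac{72\,qt}{\eps r^2}\leq\frac{144\,q\,n^{1/q}}{\eps r^2}.
\]
From $g''\geq v''$ and $\sum_i\lambda_i=1$ we obtain
\begin{equation}\label{eq:V}
 V_2\leq\frac1\eps\quad\text{if }v=v_2,\qquad
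 V_1\leq\frac{4\log n}\eps\quad\text{if }v=v_1 .
\end{equation}
Apply Lemma~\ref{lem:curvature}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(ii)]
For $\alpha=\infty$, take $q=\log n$ in Theorem~\ref{thm:stiff}(ii). Then
$n^{1/(2q)}=\sqrt e$, and $24\sqrt e<40$.

For $\alpha=2$, the function \eqref{eq:cubic} is a kernel with
\[
 -\widetilde w'(\lambda)=\frac\eps{8n\lambda}
 +\frac8r\Bigl(1-\frac\lambda\delta\Bigr)_+^2 .
\]
Lemma~\ref{lem:budget} applies. Since $-\widetilde w'(\delta/2)>2/r$, it
gives $\lambda_n\geq\delta/2$. Thus
\[
 U_2\leq g''(\delta/2)\leq\frac{32/n+64}{\eps r^2}+\frac{16}r
 \leq\frac{67}{\eps r^2}.
\]
The bounds \eqref{eq:V} still hold, and Lemma~\ref{lem:curvature} gives
the result.
\end{proof}

\section{Proof of the lower bounds for barriers}\label{app:lower}

\subsection{The weakly coupled instance}

Let $k=n-5$, so that $k\geq n/2\geq8$. For $\tau>0$, define the instance
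$\cI_\tau$ by $C=e_1e_1^\top$ and the following parallel affine
subspaces, indexed by $\zeta\in\R$:
\begin{equation}\label{eq:coupled}
\begin{gathered}
 X=\diag\bigl(\tfrac13+s,\ u+p,\ u-p,\ x+y,\ x-y,\
 \underbrace{z,\dots,z}_{k}\bigr),\\
 x+z=12rs,\qquad y+\tau p=\zeta,\qquad \tr X=1 .
\end{gathered}
\end{equation}
For $|\zeta|\leq r$ the right-hand side lies in $\cB_r$. To see this,
take $s=1/4$, $x=2r$, $z=r$, $y=\zeta$ and $p=0$. Then
$2u=5/12-(n-1)r\geq1/6$, so every diagonal entry is at least $r$.

\begin{lemma}\label{lem:coupled}
Let $g$ be a kernel such that $X_g$ is an $\eps$-rule on $\cI_\tau$. At
$\zeta=0$ the central solution has $p=y=0$ and
\begin{equation}\label{eq:sizes}
 0<x,z\leq12\eps r,\qquad \tfrac14\leq u\leq\tfrac13 .
\end{equation}
The decreasing function $G(\lambda)=g'(u)-g'(\lambda)$ satisfies
\begin{equation}\label{eq:balance}
 2G(x)=kG(z),\qquad G(x)\geq\frac1{24r}.
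\end{equation}
If $W:=g''(x)/g''(u)\geq\tau^{-2}$, then
$\Lip_{2\to2}(X_g)\geq1/(2\tau)$.
\end{lemma}

\begin{proof}
\textbf{Location.} At $\zeta=0$ the problem is invariant under
$(p,y)\mapsto(-p,-y)$, so uniqueness gives $p=y=0$. Feasible points have
$s\geq0$, and $s=0$ is attained. Accuracy therefore means $s\leq\eps$,
which bounds $x$ and $z$. Moreover
\[
 \tfrac23\geq2u=\tfrac23-s-2x-kz\geq\tfrac23-\eps-12\eps rn
 \geq\tfrac23-4\eps .
\]

\textbf{Stationarity.} Every $D\in L$ is diagonal and traceless, so
\eqref{eq:stat} reads $\inner CD=\sum_iG(X_{ii})D_{ii}$. Vary $(s,x,z)$
in the direction $(0,1,-1)$, adjusting $u$ to preserve the trace. Since
$G(u)=0$, this gives $2G(x)=kG(z)$. The direction $(1,12r,0)$ gives
$1=G(\frac13+s)+24rG(x)$. Here $G(\frac13+s)\leq0$ because $u\leq\frac13$.

\textbf{Derivative.} A unit change of $\zeta$ is produced by
$E=\diag(0,0,0,1,-1,0,\dots,0)$, so it has $|\Delta b|_2\leq\sqrt2$. In
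the minimisation of Lemma~\ref{lem:derivative}, the variables
$(\Delta p,\Delta y)$ separate from the others. They minimise
$g''(u)\Delta p^2+g''(x)\Delta y^2$ subject to
$\Delta y+\tau\Delta p=1$. Hence
\[
 \Delta p=\frac{\tau W}{1+\tau^2W}\geq\frac1{2\tau}
 \qquad\text{when }\tau^2W\geq1 .
\]
Finally, $\norm{\Delta X}_2\geq\sqrt2\,\Delta p$.
\end{proof}

In each application below we derive from \eqref{eq:sizes} and
\eqref{eq:balance} a bound $W\geq W_0$ in which $W_0$ does not depend on
$\tau$. The instance with $\tau=W_0^{-1/2}$ then has sensitivity at least
$\sqrt{W_0}/2$.

\subsection{The Tsallis family}

\begin{proof}[Proof of Theorem~\ref{thm:tsallis}(ii) and (iii)]
Here $G(\lambda)=\mu(h(\lambda)-h(u))$. Put
$\bar\delta=12\eps r=96\delta$. Since $z\leq u/2$, \eqref{eq:h} gives
$h(u)\leq h(z)/2$. By \eqref{eq:balance} and the monotonicity of the
ratio in \eqref{eq:h},
\begin{equation}\label{eq:hx}
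 h(x)\geq\frac k4\,h(z)\geq\frac n8\,h(\bar\delta),\qquad
 W\geq\frac{h(x)}x\cdot\frac u{h(u)} .
\end{equation}

\textbf{Part (ii).} Let $K=8\cdot96^q$. By \eqref{eq:h},
\eqref{eq:Gamma} and \eqref{eq:hx},
\[
 h(x)\geq\frac{n\,h(\delta)}K=\frac{h(\delta/t)}K\geq h(K\delta/t).
\]
Thus $x\leq K\delta/t$ and $h(x)\geq n(1+\theta)/(K\delta)$. Also
$h(u)/u\leq4^{q+1}(1+\eta)$. It follows that
\[
 W\geq\frac{n\,t\,(1+\theta)}{4^{q+1}K^2\delta^2(1+\eta)}
 =\Bigl(\frac\Gamma{2^{q+1}K\delta}\Bigr)^2 .
\]

\textbf{Part (iii).} By \eqref{eq:h} and \eqref{eq:hx},
$h\bigl(\bar\delta(n/8)^{-1/q}\bigr)\leq\frac n8h(\bar\delta)\leq h(x)$.
Hence $x\leq\bar\delta(n/8)^{-1/q}$. We also have
$h(\bar\delta)\geq(u/\bar\delta)h(u)$. Therefore
\[
 W\geq\Bigl(\frac n8\Bigr)^{1+1/q}\Bigl(\frac u{\bar\delta}\Bigr)^2
 \geq\Bigl(\frac{n^{(q+1)/(2q)}}{384\,\eps r}\Bigr)^2 .
\]
This bound depends on neither $\mu$ nor $\eta$.
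\end{proof}

\subsection{Kernels of bounded stiffness}

\begin{proof}[Proof of Theorem~\ref{thm:stiff}(i)]
\textbf{Curvature at large eigenvalues.} Consider the instance with
$C=16\eps\,e_1e_1^\top$ and feasible matrices
\[
 \diag\Bigl(a,\ \tfrac14-a,\ \tfrac3{4(n-2)},\dots,\tfrac3{4(n-2)}\Bigr),
 \qquad 0\leq a\leq\tfrac14 .
\]
The choice $a=1/8$ shows that its right-hand side is admissible. Accuracy
forces $a\leq1/16$ at the central solution. Stationarity gives
$16\eps=\int_a^{1/4-a}g''\geq g''(1/4)/8$. On $\cI_\tau$ we therefore
have $g''(u)\leq g''(1/4)\leq128\eps$.

\textbf{Curvature at small eigenvalues.} Work on $\cI_\tau$ and put
$\rho=(k/8)^{1/q}\in[1,n]$. By \eqref{eq:sizes},
$u/z\geq1/(48\eps r)\geq n$. Hence $u/\rho\geq z$ and
$G(u/\rho)\leq G(z)$. The stiffness bound says that
$g''(\lambda/\rho)\leq\rho^{q+1}g''(\lambda)$, so
\[
 G(z/\rho)-G(u/\rho)=\frac1\rho\int_z^ug''(\lambda/\rho)\,d\lambda
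 \leq\rho^qG(z).
\]
Consequently $G(z/\rho)\leq2\rho^qG(z)=\frac k4G(z)=G(x)/2$. Thus
$x<z/\rho$, and
\[
 \frac1{48r}\leq\frac{G(x)}2\leq\int_x^{z/\rho}g''
 \leq\frac z\rho\,g''(x)\leq\frac{12\eps r}\rho\,g''(x).
\]
Combining the two estimates with $\rho\geq n^{1/q}/16$ gives
\[
 W\geq\frac\rho{576\cdot128\,\eps^2r^2}
 \geq\Bigl(\frac{n^{1/(2q)}}{1100\,\eps r}\Bigr)^2 . \qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}(i)}\label{app:minimax}

Let $d=\lfloor\log_2(n/4)\rfloor\geq2$ and $N=2^d\leq n/4$. Since
$n<2^{d+3}$, we have $2d\geq\log n$.

\subsection{Two encodings of the cube}

A \emph{code} consists of traceless matrices $O_1,\dots,O_d\in\Sym^N$ and
unit vectors $\psi_\sigma\in\R^N$, $\sigma\in\{\pm1\}^d$, with the
following properties.
\begin{enumerate}[label=(\alph*),leftmargin=2.5em,itemsep=0.3ex]
\item $\psi_\sigma^\top O_i\psi_\sigma=\sigma_i$ for all $i$ and $\sigma$.
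\item The matrix $O(\sigma)=\frac1d\sum_i\sigma_iO_i$ has operator norm
$1$, and its spectrum, with multiplicities, does not depend on $\sigma$.
\end{enumerate}
These imply $O(\sigma)\psi_\sigma=\psi_\sigma$. We use two codes.

In the \emph{diagonal code}, the coordinates are indexed by
$\{\pm1\}^d$. The matrix $O_i$ is diagonal with entry $\sigma_i$ at
position $\sigma$, and $\psi_\sigma=e_\sigma$. Here
$\norm{O_i}_\infty=1$.

In the \emph{arrow code}, we pick orthonormal vectors $e_0,\dots,e_d$ in
$\R^N$ and put
\[
 O_i=\sqrt d\,(e_0e_i^\top+e_ie_0^\top),\qquad
 \psi_\sigma=\frac1{\sqrt2}\Bigl(e_0+\frac1{\sqrt d}\sum_i\sigma_ie_i\Bigr).
\]
The matrix $O(\sigma)$ has rank two with eigenvalues $\pm1$, and
$\norm{O_i}_2=\sqrt{2d}$.

Let $(O_i,\psi_\sigma)$ be the diagonal code if $\beta=1$ and the arrow
code if $\beta=2$. Let $(P_i,\varphi_\sigma)$ be the diagonal code if
$\alpha=\infty$ and the arrow code if $\alpha=2$. Then
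\begin{equation}\label{eq:codenorm}
 \norm{P_i}_\alpha\,\norm{O_i}_{\beta^*}=(2d)^{1-j/2}.
\end{equation}

\subsection{The instance and the averaging argument}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(i)]
\textbf{Construction.} For $Y,R\in\Sym^N$ with $\tr Y=1$ and for
$s,\gamma\in\R$, define
\[
 Z(Y,s;\gamma,R)=\frac Y4\ \oplus\
 r\begin{pmatrix}
 3I+\frac1d\sum_i\inner{O_i}YP_i&\gamma I\\[2pt]
 \gamma I&R+16sI
 \end{pmatrix}
 \oplus\ (s)\ \oplus\ fI_{n-3N-1},
\]
where the scalar $f$ is determined by $\tr Z=1$. For fixed $(\gamma,R)$,
these matrices form an affine subspace whose direction $L$ does not
depend on $(\gamma,R)$. Let $C$ be the coordinate projection with
$\inner CZ=s$. This instance does not involve $\eps$.

Given $\eps$, let $b_\sigma$ be the right-hand side determined by
\[
 \gamma=\sqrt{448\,\eps}<1,\qquad
 R_\sigma=\gamma^2\bigl(3I+P(\sigma)\bigr)^{-1}.
\]
Note that $0\preceq R_\sigma\preceq I$.

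\textbf{Admissibility.} Take $Y=I/N$ and $s=1/8$. Then
$\inner{O_i}Y=0$ for all $i$. The second block dominates
$r\bigl(\begin{smallmatrix}3I&\gamma I\\ \gamma I&2I\end{smallmatrix}\bigr)
\succeq rI$, and its trace is at most $6rN\leq3/8$. The last block thus
has trace at least $1/4$, so $f\geq1/(4n)\geq r$. The other two blocks
also dominate $rI$. Hence $b_\sigma\in\cB_r$.

\textbf{Optimal value.} Take $Y=\psi_\sigma\psi_\sigma^\top$ and $s=0$.
The upper left corner of the second block is then $r(3I+P(\sigma))$, and
its Schur complement is zero. The same trace estimate gives $f>0$. So
this point is feasible and the optimal value is $0$.

\textbf{Accuracy forces correlation.} Let an $\eps$-rule return
$Z(Y_\sigma,s_\sigma;\gamma,R_\sigma)$ at $b_\sigma$. Then
$s_\sigma\leq\eps$. Put
$a_\sigma=\frac1d\sum_i\sigma_i\inner{O_i}{Y_\sigma}$. Restricting the
second block to the vectors $(\varphi_\sigma,0)$ and $(0,\varphi_\sigma)$
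gives
\[
 \begin{pmatrix}3+a_\sigma&\gamma\\ \gamma&\gamma^2/4+16s_\sigma
 \end{pmatrix}\succeq0 .
\]
Therefore $3+a_\sigma\geq448/(112+16)=7/2$, that is, $a_\sigma\geq1/2$.

\textbf{Averaging.} Let $\sigma'$ be $\sigma$ with coordinate $i$
reversed. For uniformly random $\sigma$ and $i$,
\[
 \mathbb E\,\sigma_i\inner{O_i}{Y_\sigma-Y_{\sigma'}}
 =2\,\mathbb E\,a_\sigma\geq1 .
\]
Fix a pair $(\sigma,i)$ for which the quantity averaged is at least $1$.
By H\"older's inequality,
\begin{equation}\label{eq:out}
 \norm{X(b_\sigma)-X(b_{\sigma'})}_\beta
 \geq\tfrac14\norm{Y_\sigma-Y_{\sigma'}}_\beta
 \geq\frac1{4\norm{O_i}_{\beta^*}} .
\end{equation}

\textbf{Size of the perturbation.} By (b),
$\tr R_\sigma=\tr R_{\sigma'}$. Thus
$Z(Y,s;\gamma,R_\sigma)-Z(Y,s;\gamma,R_{\sigma'})$ is traceless, and its
only nonzero block is $r(R_\sigma-R_{\sigma'})$. The inverses of
$3I+P(\sigma)$ and $3I+P(\sigma')$ have operator norm at most $1/2$, and
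$P(\sigma)-P(\sigma')=\pm2P_i/d$. The resolvent identity gives
\begin{equation}\label{eq:in}
 |b_\sigma-b_{\sigma'}|_\alpha
 \leq r\gamma^2\cdot\frac14\cdot\frac2d\,\norm{P_i}_\alpha
 =\frac{224\,\eps r}d\,\norm{P_i}_\alpha .
\end{equation}
Dividing \eqref{eq:out} by \eqref{eq:in} and using \eqref{eq:codenorm},
we obtain
\[
 \Lip_{\alpha\to\beta}(X)\geq\frac d{896\,\eps r\,(2d)^{1-j/2}}
 =\frac{(2d)^{j/2}}{1792\,\eps r}
 \geq\frac{(\log n)^{j/2}}{1792\,\eps r}. \qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:three}}\label{app:three}

\begin{proof}
The problem is invariant under conjugation by $\diag(1,1,-1)$. The
central solution is therefore
$X=\bigl(\begin{smallmatrix}x_1&b\\ b&x_2\end{smallmatrix}\bigr)\oplus(x_3)$.
Let $\lambda_+\geq\lambda_-$ be the eigenvalues of its first block. With
$S=\mu h(X)$, stationarity gives
\begin{equation}\label{eq:three}
 S_{11}=S_{33}=S_{22}-1 .
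\end{equation}

\textbf{The log-det barrier.} Here $S=\mu X^{-1}$ and
$\inner SX=3\mu=\eps$. Every feasible $Z$ satisfies
$\inner SZ=\inner C{Z-X}+\eps$, so $X$ is $\eps$-optimal. The feasible
block diagonal matrix with diagonal $(\frac5{12},\frac5{12},\frac16)$
dominates $I/6$. Hence $\tr S\leq7$ and $\lambda_-\geq\mu/7$.

The diagonal $(\frac9{10},\frac1{10},0)$ is also feasible, so
$x_2\leq\frac1{10}+\eps\leq\frac19$. By \eqref{eq:three},
$1/x_3=(X^{-1})_{11}\geq1/x_1$. Thus $x_1\geq x_3$, which gives
$x_1\geq4/9$ and $x_1-x_2\geq1/3$.

Let $J=e_2e_1^\top-e_1e_2^\top$ and $E=JX-XJ$. This matrix is symmetric
and traceless, and $E_{12}=x_1-x_2$. Computing in an eigenbasis of the
first block gives
\[
 \norm{X^{-1/2}EX^{-1/2}}_2^2
 =\frac{2(\lambda_+-\lambda_-)^2}{\lambda_+\lambda_-}\leq\frac{14}\mu .
\]
Use $E/E_{12}$ as a competitor in Lemma~\ref{lem:derivative}, whose proof
does not need \eqref{eq:standing}. Since $X\preceq I$, the derivative
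$\dot X$ with respect to $b$ satisfies
\[
 \norm{\dot X}_2\leq\norm{X^{-1/2}\dot XX^{-1/2}}_2
 \leq3\sqrt{14/\mu}\leq20\,\eps^{-1/2}.
\]

\textbf{The Tsallis barrier.} At $b=0$, accuracy and \eqref{eq:three}
give $x_2\leq\eps$ and $x_1=x_3\geq(1-\eps)/2$. Hence
$1=\mu(h(x_2)-h(x_3))\geq\mu h(x_2)/2$, and $\mu\leq2/h(\eps)$.

For general $b$, let $(\xi_1,\xi_2)$ be a unit eigenvector of the first
block for $\lambda_-$. Then
$|b|=(\lambda_+-\lambda_-)|\xi_1\xi_2|\leq|\xi_1|$. Also
$\mu h(\lambda_-)\geq S_{22}\geq1$. Therefore
\[
 \mu h(x_3)=S_{11}\geq\xi_1^2\,\mu h(\lambda_-)\geq b^2 .
\]
Put $b_*=\sqrt{2h(1/4)/h(\eps)}$. By \eqref{eq:h},
$b_*\leq\sqrt{8\eps}<1/4$. At $b=b_*$ we obtain $h(x_3)\geq h(1/4)$, so
$x_3\leq1/4$. Thus $x_3$ changes by at least $1/4-\eps/2$ between $b=0$
and $b=b_*$. The Lipschitz constant is at least
\[
 \frac{1/4-\eps/2}{b_*}\geq\frac16\sqrt{\frac{h(\eps)}{h(1/4)}} . \qedhere
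\]
\end{proof}

\end{document}
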